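\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Hyp}{\mathrm{Hyp}}
\newcommand{\Stab}{\mathrm{Stab}}
\newcommand{\Ing}{\mathrm{Ing}}
\renewcommand{\arraystretch}{1.2}

\title{The Four-Party Hypergraph Entropy Cone by Hand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bao, Cheng, Hern\'andez-Cuenca and Su showed that, for at most $4$ parties, the hypergraph and stabilizer entropy cones both equal the cone defined by subadditivity, strong subadditivity and the Ingleton inequality. We give a short, self-contained proof of this theorem. The Ingleton inequality for hypergraphs follows by adding two copies of the monogamy of mutual information, each with an error term that counts hyperedges. For the converse, we decompose every $4$-party solution of the inequalities into building blocks of seven types, each realized by a hypergraph and, up to scale, by a stabilizer state. The proof uses no contraction maps, random tensor networks or computer enumeration of extreme rays.
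\end{abstract}

\section{Introduction}

The Ryu-Takayanagi formula \cite{RT} turns questions about holographic entanglement into questions about minimal surfaces, and these in turn reduce to minimal cuts in graphs \cite{HEC}. Graph min-cuts obey constraints that general quantum states do not, the first being the monogamy of mutual information (MMI) \cite{HHM}. Bao, Cheng, Hern\'andez-Cuenca and Su \cite{BCHS} went beyond these constraints by replacing graphs with hypergraphs. Their main result is that for $n\leq4$ parties, plus a purifier, the hypergraph entropy cone equals the stabilizer entropy cone. Both are then cut out by subadditivity (SA), strong subadditivity (SSA) and the Ingleton inequality. The range of $n$ cannot be extended, since the two cones differ for $n\geq5$ \cite{Gap}.

Each half of the original proof rests on a large finite computation. To establish the Ingleton inequality, \cite{BCHS} extends the contraction map method to hypergraphs, reduces the problem to hyperedges of size at most $5$, and exhibits a map on $32$ bit strings that must be checked on all $5$-tuples. To establish that no inequality is missing, it realizes the extreme rays of the cone of inequalities, a list which Linden, Mat\'u\v{s}, Ruskai and Winter \cite{LMRW} had obtained with software.

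Walter and Witteveen \cite{WW} later used random stabilizer tensor networks to prove that the hypergraph cone lies in the stabilizer cone for every $n$. This replaces the first computation by an asymptotic second-moment argument, but leaves the second in place. The recent treatment of the $4$-party stabilizer cone by Song and Cao \cite{SC}, which covers every local dimension, also enumerates the $46$ extreme rays by computer.

Here we replace each computation by an elementary argument of less than a page. First, the usual proof of MMI fails on a hypergraph only because of hyperedges that meet four specific regions. When two instances of MMI are added, these hyperedges are paid for by the slack in two instances of SA, and the result is the Ingleton inequality. Second, in the basis of Bell pairs and perfect tensors of He, Headrick and Hubeny \cite{HHH}, the $4$-party inequalities become simple enough to solve directly. After subtracting Bell pairs, perfect tensors and Greenberger-Horne-Zeilinger (GHZ) states, one is left, up to scale, with a point in one of two triangles. These two arguments are our contribution. The facts we need about stabilizer states are known \cite{LMRW,GW}, and we include their short proofs.

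Section \ref{sec:review} defines the cones and recalls why stabilizer states obey the Ingleton inequality. Section \ref{sec:cone} states the theorem and gives the two new arguments. Section \ref{sec:states} writes down stabilizer states for the building blocks and completes the proof. We close in section \ref{sec:discussion} with comments on higher party number.

\section{Review of Entropy Cones}\label{sec:review}

In this section, we fix notation for the three cones to be compared. An $n$-party \emph{entropy vector} is a real function $S$ on the subsets of $[n+1]=\{1,\dots,n+1\}$ with $S(\emptyset)=0$ and $S(J)=S(J^\complement)$, where party $n+1$ is the purifier. We denote unions by juxtaposition and write
\[
I(A:B|C)=S(AC)+S(BC)-S(ABC)-S(C),\qquad I(A:B)=I(A:B|\emptyset).
\]

\subsection{The Ingleton Cone}

The Ingleton inequality \cite{Ingleton} is $I(A:B|C)+I(A:B|D)+I(C:D)\geq I(A:B)$, or equivalently
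\begin{equation}\label{eq:ing}
\begin{split}
&S(AB)+S(AC)+S(AD)+S(BC)+S(BD)\\
&\qquad\geq S(A)+S(B)+S(CD)+S(ABC)+S(ABD).
\end{split}
\end{equation}

\begin{definition}
The \textbf{Ingleton cone} $\Ing_n$ consists of the entropy vectors that obey \eqref{eq:ing} for all pairwise disjoint, possibly empty, subsets $A,B,C,D\subseteq[n+1]$.
\end{definition}

Taking $A=\emptyset$ gives SA and taking $D=\emptyset$ gives SSA, so neither needs separate treatment. For $n\leq4$, this is the quantum linear rank cone of \cite{BCHS}.

\subsection{Hypergraph Models}

A \emph{hypergraph model} has a finite vertex set $V$, a collection of subsets of $V$ called \emph{hyperedges} with non-negative weights, and a set of \emph{boundary} vertices colored by $[n+1]$. The other vertices form the \emph{bulk}. A hyperedge is \emph{cut} by $W\subseteq V$ if it meets both $W$ and $V\setminus W$. We write $\omega(F)$ for the total weight of a set $F$ of hyperedges, and $c(W)$ for the total weight of those cut by $W$.

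\begin{definition}
A set $W\subseteq V$ is a \textbf{cut for} $J\subseteq[n+1]$ if its boundary vertices are exactly those with colors in $J$. The entropy $S(J)$ is the minimum of $c(W)$ over such cuts. The \textbf{hypergraph cone} $\Hyp_n$ is the set of all entropy vectors obtained in this way.
\end{definition}

This set is a convex cone, since one can rescale weights and take disjoint unions. We will use two standard properties of $c$:
\begin{align}
c(U)+c(W)&\geq c(U\cup W)+\omega(\text{hyperedges cut by both $U$ and $W$}),\label{eq:sa}\\
c(U)+c(W)&\geq c(U\cup W)+c(U\cap W).\label{eq:submod}
\end{align}
Both hold one hyperedge at a time. A hyperedge cut by $U\cup W$ or by $U\cap W$ is cut by at least one of $U,W$. A hyperedge cut by both $U\cup W$ and $U\cap W$ is cut by both $U$ and $W$.

\subsection{Stabilizer States}

Let each of the $n+1$ parties hold finitely many qudits. A \emph{stabilizer state} is the unique joint $+1$ eigenvector $|\psi\rangle$ of an abelian group $N$ of generalized Pauli operators containing no non-trivial scalar. The \emph{stabilizer cone} $\Stab_n$ is the closed convex cone generated by the von Neumann entropy vectors of these states.

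\begin{proposition}[\cite{LMRW,GW}]\label{prop:stab}
For every $n$, $\Stab_n\subseteq\Ing_n$.
\end{proposition}

\begin{proof}
Let $N_J$ be the subgroup of $N$ supported outside $J$, so that $N_{JK}=N_J\cap N_K$. In the partial trace over $J$ of $|\psi\rangle\langle\psi|=|N|^{-1}\sum_{g\in N}g$, only the elements of $N_J$ survive. The result is proportional to a projector of rank $d_{J^\complement}/|N_J|$, where $d_{J^\complement}$ is the dimension of $J^\complement$. Hence $S(J)=\log d_{J^\complement}-\log|N_J|$, and the dimension terms cancel from \eqref{eq:ing}.

Now put $H=N_{AC}N_{BC}$ and $H'=N_{AD}N_{BD}$. Then $HH'\subseteq N_AN_B$ and $H\cap H'\subseteq N_{CD}$, so
\[
\frac{|N_{AC}||N_{BC}|}{|N_{ABC}|}\cdot\frac{|N_{AD}||N_{BD}|}{|N_{ABD}|}
=|H||H'|=|HH'||H\cap H'|\leq\frac{|N_A||N_B|}{|N_{AB}|}\,|N_{CD}|.
\]
Taking logarithms gives \eqref{eq:ing}, which is preserved by conical combinations and limits.
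\end{proof}

\section{The Hypergraph Cone for up to Four Parties}\label{sec:cone}

We can now state the theorem of \cite{BCHS}, in which the second equality is due to \cite{LMRW}.

\begin{theorem}\label{thm:main}
For $n\leq4$, $\Hyp_n=\Stab_n=\Ing_n$. The same holds if $\Stab_n$ is defined using only qubits, or only qudits of any one prime dimension.
\end{theorem}

In this section, we first show that hypergraphs obey the Ingleton inequality. We then build every vector of $\Ing_4$ from seven small hypergraphs.

\subsection{The Ingleton Inequality from Monogamy}

The following proof begins with the cutting and pasting used for MMI in \cite{HHM}, and keeps track of the hyperedges on which it fails.

\begin{proposition}\label{prop:hyp}
For every $n$, $\Hyp_n\subseteq\Ing_n$.
\end{proposition}

\begin{proof}
Fix a min-cut $W_J$ for each subsystem $J$ on the left of \eqref{eq:ing}. For $Z\in\{C,D\}$, label each vertex by three bits recording its membership in $W_{AB}$, $W_{AZ}$ and $W_{BZ}$. Let
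\[
A_Z,\quad B_Z,\quad U_Z,\quad O_Z
\qquad\text{be the regions labeled}\qquad
110,\quad101,\quad011,\quad000.
\]
These are cuts for $A$, $B$, $Z$ and $(ABZ)^\complement$, respectively. Let $F_Z$ be the set of hyperedges that meet all four regions, or equivalently that are cut by all four.

A hyperedge cut by exactly $k$ of the regions is cut by at least $\min(k,3)$ of the three min-cuts. For $k=1$, this holds because the hyperedge contains two different labels. For $k\geq2$, it holds because any two of the four labels differ in two positions, and no position is constant on three of them. Summing over hyperedges and using $c(O_Z)\geq S(ABZ)$ gives
\begin{equation}\label{eq:mmi}
S(AB)+S(AZ)+S(BZ)+\omega(F_Z)\geq c(A_Z)+c(B_Z)+c(U_Z)+S(ABZ).
\end{equation}

The sets $A'=A_C\cup A_D$ and $B'=B_C\cup B_D$ lie inside $W_{AB}$. A hyperedge in $F_C\cup F_D$ meets both of them and also has a vertex outside $W_{AB}$, so it is cut by both. Moreover, $A_C\cap A_D$, $B_C\cap B_D$ and $A'\cup B'$ are cuts for $A$, $B$ and $AB$. Applying \eqref{eq:submod} twice and then \eqref{eq:sa}, we obtain
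\begin{equation}\label{eq:AB}
\begin{split}
c(A_C)+c(A_D)+c(B_C)+c(B_D)&\geq S(A)+S(B)+c(A')+c(B')\\
&\geq S(A)+S(B)+S(AB)+\omega(F_C\cup F_D).
\end{split}
\end{equation}
A hyperedge in $F_C\cap F_D$ is cut by both $U_C$ and $U_D$, so \eqref{eq:sa} also gives
\begin{equation}\label{eq:CD}
c(U_C)+c(U_D)\geq S(CD)+\omega(F_C\cap F_D).
\end{equation}
Add \eqref{eq:AB}, \eqref{eq:CD} and the two instances of \eqref{eq:mmi}. The error terms cancel, because $\omega(F_C)+\omega(F_D)=\omega(F_C\cup F_D)+\omega(F_C\cap F_D)$. Removing one copy of $S(AB)$ from each side leaves \eqref{eq:ing}.
\end{proof}

\subsection{Building Block Hypergraphs}

Now let $n=4$. An entropy vector is specified by the $15$ numbers $S(i)$ and $S(ij)$, for $i,j\in[5]$. Let $P_{ij}$ be the entropy vector of a unit edge between $i$ and $j$, which describes a Bell pair. Let $T_p$ be that of a star with unit edges to the four parties other than $p$, which describes a perfect tensor. Following \cite{HHH}, up to signs and normalization, we write
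\begin{equation}\label{eq:basis}
2S=\sum_{i<j}m_{ij}P_{ij}-\sum_p v_pT_p,\qquad m_{ji}=m_{ij}.
\end{equation}
Take $\{i,j,k,l,p\}=[5]$. Of these $15$ vectors, only $P_{ij}$ contributes to $I(i:j)$, and only $P_{ij}$, $T_k$ and $T_l$ contribute to $I(i:j|p)$. Each contribution equals $2$. Reading off $S(i)$ as well, we find
\begin{equation}\label{eq:coords}
I(i:j)=m_{ij},\qquad I(i:j|p)=m_{ij}-v_k-v_l,\qquad 2S(i)=\sum_{h\neq i}(m_{ih}-v_h).
\end{equation}
In particular, $S=0$ forces $m=0$ and $v=0$. The $15$ vectors are therefore a basis, and we identify $S$ with its coordinates $(m,v)$. The instances of SA, SSA and Ingleton on single parties become
\begin{align}
m_{ij}&\geq0,\label{eq:a}\\
m_{ij}&\geq v_k+v_l,\label{eq:b}\\
m_{ij}+m_{kl}&\geq(v_k+v_p)+(v_l+v_p).\label{eq:c}
\end{align}

The \emph{building blocks} are the seven vectors of Table \ref{tab:blocks} and their images under permutations of the five parties, which we denote by permuting subscripts. They are the rays computed in \cite{LMRW} and first realized by hypergraphs in \cite{BCHS}. We will not assume that this list is complete.

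\begin{table}[ht]
\centering\footnotesize
\setlength{\tabcolsep}{4pt}
\begin{tabular}{l|l|c|l|c}
 & Hyperedges & $S(1),\dots,S(5)$ & Non-zero $m_{ij}$ & $v$\\\hline
$P_{12}$ & $12$ & $1,1,0,0,0$ & $m_{12}=2$ & $(0,0,0,0,0)$\\
$T_1$ & $2\sigma,\ 3\sigma,\ 4\sigma,\ 5\sigma$ & $0,1,1,1,1$ & none & $(-2,0,0,0,0)$\\
$G_1$ & $2345$ & $0,1,1,1,1$ & $m_{ij}=1$ for $i,j\geq2$ & $(1,0,0,0,0)$\\
$G$ & $12345$ & $1,1,1,1,1$ & all $m_{ij}=1$ & $\frac12(1,1,1,1,1)$\\
$R_1$ & $1\sigma,\ 1\sigma,\ 2\sigma,\ 3\sigma,\ 4\sigma,\ 5\sigma$ & $2,1,1,1,1$ & none & $(1,-1,-1,-1,-1)$\\
$R_{12}$ & $1\sigma,\ 2\sigma,\ 345\sigma,\ 345\sigma$ & $1,1,2,2,2$ & $m_{34}=m_{35}=m_{45}=2$ & $(1,1,-1,-1,-1)$\\
$R_{123}$ & $145\sigma,\ 245\sigma,\ 3\sigma$ & $1,1,1,2,2$ & $m_{i4}=m_{i5}=1$ for $i\leq3$; $m_{45}=2$ & $\frac12(1,1,1,-1,-1)$
\end{tabular}
\caption{The building blocks. Each hyperedge is written as a string of vertices, and its weight is the number of times it is listed. The boundary vertices are $1,\dots,5$, and $\sigma$ is a bulk vertex.}
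\label{tab:blocks}
\end{table}

Each entropy in the table is just $S(J)=\min\{c(J),c(J\cup\{\sigma\})\}$. The first five rows are single hyperedges or stars. For $R_{12}$ and $|J|\leq2$, it is optimal to omit $\sigma$, which gives $S(12)=S(34)=2$ and $S(13)=3$. For $R_{123}$, every pair has entropy $2$, attained by including $\sigma$ exactly when $3\in J$. The last two columns then follow from the first and third identities in \eqref{eq:coords}.

\subsection{Explicit Decomposition of the Ingleton Cone}

\begin{proposition}\label{prop:decomp}
Every $4$-party entropy vector obeying \eqref{eq:a}--\eqref{eq:c} is a non-negative combination of building blocks.
\end{proposition}

\begin{proof}
Lowering $m_{ij}$ subtracts a positive multiple of $P_{ij}$, and raising $v_p$ subtracts a positive multiple of $T_p$. It therefore suffices to decompose any one vector obtained from $(m,v)$ by such moves.

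\medskip\noindent\emph{Step 1: Subtract perfect tensors and Bell pairs.}
Let $a=\max\{0,v_1,\dots,v_5\}$, and raise every $v_i<-a$ to $-a$. A sum of two entries of $v$ that includes a raised entry is now at most $0$, so \eqref{eq:b} still holds. So does \eqref{eq:c}: if its right side has changed, then one bracket is at most $0$, and the other is at most $m_{ij}$ by \eqref{eq:b}. After relabeling the parties, we thus have
\[
v_1\geq v_2\geq v_3\geq v_4\geq v_5\geq-v_1.
\]
From here on, $\{k,l,p\}=\{1,2,3\}$. Set
\[
w=\min\{v_3,\ m_{23}-v_1,\ m_{13}-v_2,\ m_{12}-v_3\}.
\]
By \eqref{eq:b} and the ordering, $w\geq v_4$. Writing $x^+=\max\{x,0\}$, define
\begin{equation}\label{eq:mu}
\mu_{kl}=(v_p+w)^+,\qquad \mu_{p4}=\mu_{p5}=(v_k+v_l)^+,\qquad \mu_{45}=v_1+v_2+v_3-w.
\end{equation}
Then $m\geq\mu$ entrywise. For every entry but $\mu_{45}$, this follows from \eqref{eq:a}, \eqref{eq:b} and the definition of $w$. The inequality $m_{45}\geq\mu_{45}$ is \eqref{eq:b} if $w=v_3$, and is \eqref{eq:c} if $w=m_{kl}-v_p$. We may therefore lower $m$ to $\mu$ and raise $v_4,v_5$ to $w$. It remains to decompose
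\[
\Phi(v_1,v_2,v_3;w)=\bigl(\mu,(v_1,v_2,v_3,w,w)\bigr),\qquad\text{where } v_1\geq|w|\text{ and }v_2,v_3\geq w.
\]

\medskip\noindent\emph{Step 2: Subtract four-party GHZ states.}
Put $t=|w|$, so that all four arguments of $\Phi$ are at least $-t$. If $v_p>t$, replace that argument by $t$. In \eqref{eq:mu}, the sums $v_p+w$, $v_p+v_k$ and $v_p+v_l$ stay non-negative. Hence the six entries $\mu_{ij}$ with $p\notin\{i,j\}$ each drop by $v_p-t$, while the other four do not change. The effect on $\Phi$ is exactly to subtract $(v_p-t)G_p$. We may thus assume that $v_1=t$ and $v_2,v_3\in[w,t]$.

\medskip\noindent\emph{Step 3: Identify the remainder.}
If $w\geq0$, what is left is $\Phi(t,t,t;t)=2tG$. If $w<0$, then $(v_2,v_3)$ lies in the square $[-t,t]^2$, all $\mu_{kl}$ vanish, and
\begin{gather*}
\mu_{14}=\mu_{15}=(v_2+v_3)^+,\qquad \mu_{45}=2t+v_2+v_3,\\
\mu_{24}=\mu_{25}=t+v_3,\qquad \mu_{34}=\mu_{35}=t+v_2.
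\end{gather*}
The diagonal $v_2+v_3=0$ divides the square into two triangles, on each of which $\Phi$ is affine in $(v_2,v_3)$. So $\Phi$ is a convex combination of its values at the corners $(-t,-t)$, $(t,-t)$, $(-t,t)$ and $(t,t)$. By Table \ref{tab:blocks}, these values are $tR_1$, $tR_{12}$, $tR_{13}$ and $2tR_{123}$.
\end{proof}

\section{Building Blocks as Stabilizer States}\label{sec:states}

Propositions \ref{prop:hyp} and \ref{prop:decomp} already give $\Hyp_4=\Ing_4$. To bring in the stabilizer cone, we need one state for each building block. Such a list appears in \cite{LMRW}, where most of the states are credited to Ibinson. We follow it, except in the rows $R_1$ and $R_{12}$, and write all seven states as linear codes over one field.

\subsection{Explicit Constructions from Linear Codes}

\begin{proposition}\label{prop:codes}
For any prime $q$, each building block is a positive multiple of the entropy vector of a stabilizer state of $q$-dimensional qudits.
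\end{proposition}

\begin{proof}
Let $\mathbb F$ be the field with $q^3\geq8$ elements, so that an element of $\mathbb F$ labels a basis state of three qudits. Give each party a list of linear forms over $\mathbb F$, and let $L$ be the space of joint values of all the forms. The uniform superposition over $L$ is a stabilizer state. Its stabilizer is generated by the shifts by elements of $L$ and the diagonal Pauli operators equal to $1$ on $L$.

Let $r(J)$ be the rank of the forms held by $J$, and put $r=r([5])=\dim L$. The subspaces of $L$ supported on $J$ and on $J^\complement$ have dimensions $r-r(J^\complement)$ and $r-r(J)$. Each coset of their direct sum contributes a product state across $J:J^\complement$. Vectors in different cosets differ both on $J$ and on $J^\complement$, so these product states form a Schmidt decomposition with equal coefficients. Counting cosets gives, in units of $\log|\mathbb F|$,
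\begin{equation}\label{eq:css}
S(J)=r(J)+r(J^\complement)-r.
\end{equation}

Choose distinct $a_0,\dots,a_5\in\mathbb F$. Put $f_i=x+a_iy$ and $g_i=x+a_iy+a_i^2z$, and assign forms in the variables $s,x,y,z$ to the five parties as follows:
\[
\begin{array}{l|c|c|c|c|c}
 &1&2&3&4&5\\\hline
P_{12}&x&x&&&\\
T_1&&f_2&f_3&f_4&f_5\\
G_1&&x&x&x&x\\
G&x&x&x&x&x\\
R_1&g_0,\ g_1&g_2&g_3&g_4&g_5\\
R_{12}&x+y+z&s+x+y+z&s,\ x&s,\ y&s,\ z\\
R_{123}&x&y&x+y&x,\ y&x,\ y
\end{array}
\]
The rows $P_{12}$, $G_1$ and $G$ are Bell and GHZ states, whose entropies are those of a single hyperedge. Any two of the $f_i$ and any three of the $g_i$ are independent. For a subsystem holding $h$ forms, \eqref{eq:css} therefore gives $\min(h,4-h)$ in row $T_1$ and $\min(h,6-h)$ in row $R_1$, matching the two stars.

In the last two rows, take $|J|\leq2$. If $J$ is a pair within $\{3,4,5\}$ in row $R_{12}$, then $S(J)=3+3-4=2$. In all other cases $J^\complement$ has full rank, so $S(J)=r(J)$. This is the number of forms held by $J$ in row $R_{12}$, and the minimum of that number and $2$ in row $R_{123}$. These values agree with Table \ref{tab:blocks}.
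\end{proof}

\subsection{Equality of the Three Cones}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Propositions \ref{prop:stab} and \ref{prop:hyp}, both $\Stab_n$ and $\Hyp_n$ lie in $\Ing_n$. For $n=4$, both are convex cones that contain the building blocks, by Proposition \ref{prop:codes} and Table \ref{tab:blocks}. They therefore contain $\Ing_4$ by Proposition \ref{prop:decomp}.

For $n<4$, extend $S\in\Ing_n$ to $S'\in\Ing_4$ by setting $S'(J)=S(J\cap[n+1])$, and decompose $S'$ into building blocks. Merging the parties $n+1,\dots,5$ into one purifier turns this into a decomposition of $S$ into vectors that lie in both $\Hyp_n$ and $\Stab_n$. In all cases, the states used consist of qudits of a single, arbitrary prime dimension.
\end{proof}

\section{Discussion and Future Directions}\label{sec:discussion}

The proof is constructive: it turns any vector in $\Ing_4$ into a hypergraph by sorting five numbers and taking a few minima. It also shows where each constraint matters. In the decomposition, the Ingleton inequality is needed only for the bound $m_{45}\geq\mu_{45}$, and everything else follows from SA and SSA.

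For $5$ parties, the hypergraph cone is strictly smaller than the stabilizer cone \cite{Gap}, which in turn is strictly smaller than the quantum linear rank cone \cite{SC}. No common list of generators can then exist. The argument of Proposition \ref{prop:hyp}, however, is not tied to the party number or to the size of the hyperedges. It would be interesting to know whether the $5$-party inequalities studied in \cite{BCHS,Gap} also arise from holographic inequalities whose hyperedge error terms cancel.

\end{document}
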